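# Minimax limits for the dispersion function of related densities with unequal sample sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Christensen and Ma introduced the dispersion function, the pointwise coefficient of variation of a population of densities, and estimated it with a hierarchical Pólya tree. We determine how accurately any method can estimate it. We observe $k$ samples with arbitrary fixed sizes $n_i\ge2$. Their densities are drawn independently from an unknown law on a known Hölder ball, and the mean density is bounded below. For every list of sample sizes we give a formula for the minimax integrated squared error, up to a power of $\log k$. For a common size $n$, smoothness $\alpha$ and dimension $d$, the risk has exact order $k^{-1}+(n\sqrt k)^{-2\alpha/(2\alpha+d)}$. Examples with unequal sizes show three further effects. Large and small samples together can be polynomially more informative than either group. Every variance estimate that is a sum over pairs of observations can be polynomially suboptimal when the dispersion is small. The minimax error at a point can be polynomially larger than the integrated error.

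## 1. Introduction

When data arrive as many related samples, we often want to know where in the sample space their distributions agree and where they differ. Christensen and Ma (2017) address this question with the Hierarchical Adaptive Pólya Tree (HAPT). They derive a posterior formula for the variance of a new sample density at each point, and divide its square root by the mean density to obtain a standardized *dispersion function*.

Their asymptotic theory gives weak consistency for a fixed number of densities with equal sample sizes. It does not cover the dispersion function. Their DNase-seq data are also far from balanced: the 48,549 samples have median size 13 and maximum size 2,099. They keep the 265 largest, and report that the estimated dispersion functions are noisy. This raises two questions. How much error is unavoidable, and what could the small samples contribute?

We answer both for Hölder-smooth populations. We prove a lower bound for every list of sample sizes, which applies to the HAPT and to any other procedure. We then construct an estimator that attains the bound up to a power of $\log k$.

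The difficulty is that a small standard deviation can have two causes. Most densities may differ slightly from the mean, or a few may differ greatly. A handful of large samples can detect the first and will miss the second. Many small samples can detect the second and may miss the first. Our estimator therefore separates deviations by their height as well as their spatial scale.

Section 2 gives the model and reviews earlier work. Section 3 constructs the estimator, and Section 4 states the main results. Section 5 draws consequences for unbalanced studies, and Section 6 discusses what remains open.

## 2. Model

### 2.1 Reviewing the dispersion function

Let $\Omega=(0,1]^d$, and let $\mathcal A_l$ be its partition into dyadic cubes of side $2^{-l}$. Fix $\alpha>0$ and $L\ge2$. The Hölder ball $\mathcal H$ consists of the functions whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of the top order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. The data follow

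$$
X_{ij}\mid q_i\overset{ind}{\sim}q_i\quad(j=1,\dots,n_i),\qquad q_1,\dots,q_k\overset{iid}{\sim}\Pi .
$$

The *design* $(n_1,\dots,n_k)$ is deterministic, with all $n_i\ge2$. For $q\sim\Pi$, set

$$
m(y)=\mathbb E\,q(y),\qquad v(y)=\operatorname{Var}q(y),\qquad \sigma=\sqrt v,\qquad \mathrm{cv}=\sigma/m .
$$

The function $\mathrm{cv}$ is the population version of the standardized dispersion function. Let $\mathcal P$ be the set of laws $\Pi$ on densities in $\mathcal H$ with $m\ge1/L$. We study

$$
\mathcal R=\inf_{\widehat{\mathrm{cv}}}\ \sup_{\Pi\in\mathcal P}\ \mathbb E\|\widehat{\mathrm{cv}}-\mathrm{cv}\|_2^2 .
$$

All our bounds on $\mathcal R$ also hold with $\sigma$ as the target. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\alpha,d,L$.

### 2.2 The rate of a design

Write $\gamma=2\alpha+d$ and $a_l=2^{-\alpha l}$. Define

$$
N_l=\#\{i:n_i\ge2^{\gamma l}\},\qquad S_l=\sum_{i:\,n_i<2^{\gamma l}}(n_i2^{-\gamma l})^2,
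$$

and

$$
\rho^2=\max_{l\ge0}\ \frac{a_l^2}{1+N_l+\sqrt{S_l}} . \tag{1}
$$

To interpret (1), suppose a fraction $\varepsilon$ of the densities carry a bump of width $2^{-l}$, height $a_l$ and random sign. This creates a variance of order $\varepsilon a_l^2$. There are $N_l$ samples large enough to see such a bump individually, and they notice it when $\varepsilon N_l\gtrsim1$. The other samples notice it collectively when $\varepsilon^2S_l\gtrsim1$. Our upper bound shows that, up to logarithms, there is no other obstruction.

### 2.3 Comparison to existing results

The nearest minimax theory concerns functional data. Cai and Yuan (2011) find rates for the mean, and Chang and Hu (2026) give rates for the covariance kernel with a common number of observations per curve. Zhang and Wang (2016) analyze weighted smoothers under unequal sampling. Belhakem (2026) gives matching bounds for pooling heterogeneous Gaussian groups in a known finite span. Horiguchi, Ma and Szabó (2023) study the trade-off between the number and the depth of samples in a two-level model. These results concern other targets, and error bounds for a covariance do not give sharp bounds for $\sqrt v$ where $v$ is small.

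Wang et al. (2008) and Shen et al. (2020) find minimax rates for the noise variance function in regression, where there is no population of random functions. We know of no earlier minimax result for $\sigma$ or $\mathrm{cv}$ in our model.

Several of our tools are borrowed. Thresholded squares appear in Cai and Low (2005), who show that quadratic rules can be suboptimal for quadratic functionals over sparse classes, and in Collier, Comminges and Tsybakov (2017). Here no sparsity is assumed, and the need for thresholding comes from the design. Our telescoping over sample sizes is the multilevel Monte Carlo device (Giles, 2008). We also use the median trick of Nemirovsky and Yudin (1983) and random-sign mixtures as in Ingster and Suslina (2003).

## 3. Estimation

The estimator works with pairs of samples. If a pair has densities $q,q'$, then $W=(q-q')/\sqrt2$ satisfies $\mathbb E\,W(y)^2=v(y)$. We write $\operatorname{rms}(Y)=(\mathbb EY^2)^{1/2}$. The lemmas in this section are proved in the supplementary material.

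### 3.1 Cells and batches

Put $M=k+1$ and $\lambda=\log_2M$. Taking $l=0$ in (1) shows that $\rho^2\ge1/M$.

Let $G$ be the least integer with $2^{-G\min(\alpha,1)}\le1/M$, and call the members of $\mathcal A_G$ *cells*. For a cell $x$, let $W(x)$ be the average of $W$ over $x$, and put $\bar\sigma(x)=\operatorname{rms}W(x)$. Minkowski's inequality gives

$$
|\bar\sigma(x)-\sigma(y)|\lesssim1/M\qquad(y\in x). \tag{2}
$$

Let $\bar u$ be the least integer with $L2^{-\bar u}\le1/M$. Let $J$ be the least odd integer with $\bar u\,2^{Gd}e^{-J/8}\le1/M$, and set $T=\bar uJ$. Then $G,\bar u,J\lesssim\lambda$ and $G\le T$.

Sort the samples by decreasing size, pair consecutive samples, and deal the pairs cyclically into $T$ batches. A pair *reaches level $j$* if both its sizes are at least $2^{\gamma j}$. Each batch has at least $B_j=\lfloor N_j/(2T)\rfloor$ such pairs. To *use a pair at level $j$* is to use the first $\max(2,\lceil2^{\gamma j}\rceil)$ observations of each member.

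Set

$$
r^2=12\cdot2^\gamma\,T\rho^2,\qquad b_l=a_l^2/r^2 .
$$

If $r>1$ we estimate $\sigma$ and $\mathrm{cv}$ by zero. Otherwise let $l_*$ be the last level with $b_l\ge1$, so that $l_*\le G$ and $a_{l_*}\asymp r$. Call a level $l\le l_*$

- *resolved* if $B_l\ge4^\alpha b_l$;
- *pooled* if $B_j\ge4^{\gamma(l-j)}b_l^2$ for some $j\le l$, which we call a *witness*.

**Lemma 1.** *Every level $l\le l_*$ is resolved or pooled, and $l_*$ is pooled. If $l$ is not pooled and $l'$ is the first pooled level after it, then $B_j\ge b_j$ for $l\le j<l'$, and $B_{l'}\ge b_{l'}^2$.*

### 3.2 Kernels that avoid regions of high dispersion

Ordinary smoothing near a point of low dispersion can import variability from its neighbors. We therefore restrict kernels to a set $E$ of cells, which may be very irregular.

Let $D$ be the dimension of the space of polynomials of degree less than $\alpha$. A *level-$l$ kernel* for $x\in E$ is a function $K$, constant on cells, with these properties:

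- it vanishes outside $E\cap A$, where $x\subset A\in\mathcal A_l$;
- $\int Kp$ is the average of $p$ over $x$, for every polynomial $p$ of degree less than $\alpha$;
- $\int|K|\le D$.

Let $\kappa_E(x)$ be the least $\kappa\ge1$ such that, for each $l\le l_*$, there is a level-$l$ kernel $K_l$ with $|K_l|\le\kappa2^{ld}$. The kernel $\mathbf 1_x/|x|$ shows that $\kappa_E(x)\le2^{Gd}$. These kernels can be found by linear programming.

**Lemma 2.** *For every set $E$ of cells, $\int_E\kappa_E\lesssim\lambda^2$.*

### 3.3 Estimating the variance in one cell

Fix $x\in E$, write $\kappa=\kappa_E(x)$, and choose kernels $K_l$ as above, with $K_{-1}=0$. Put

$$
\theta_l=\int K_lW,\qquad \delta_l=\theta_l^2-\theta_{l-1}^2 .
$$

An *empirical version* of $\theta_l$ is the difference of the averages of $K_l$ over observations from the two members of a pair, divided by $\sqrt2$. From a pair used at level $j$ we form two statistics.

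1. Split each member into two halves, as evenly as possible. Let $Y_l$ and $Y_l'$ be the empirical versions from the first and second halves. Set
$$U_{l,j}=(Y_l-Y_{l-1})(Y_l'+Y_{l-1}').$$

2. Let $\bar Y_l$ be the empirical version without splitting, clipped to $[-DL,DL]$. Put $\tau_j=C_1\sqrt{\kappa\lambda}\,a_j$ and $f_j(y)=y^2\mathbf 1\{|y|>2\tau_j\}$. Set
$$V_{l,j}=f_j(\bar Y_l)-f_j(\bar Y_{l-1}).$$

Within one batch, let $\operatorname{av}_j$ denote the average over $B_j$ pairs that reach level $j$. If $l$ is pooled with witness $j$, set $\hat\delta_l=\operatorname{av}_jU_{l,j}$. Otherwise take $l'$ from Lemma 1 and set

$$
\hat\delta_l=\sum_{j=l}^{l'}\operatorname{av}_j(F_j-F_{j-1}), \tag{3}
$$

where $F_{l-1}=0$, $F_j=V_{l,j}$ for $l\le j<l'$, and $F_{l'}=U_{l,l'}$. In each difference, both statistics come from the same pair. The batch estimate is $\tilde v(x)=\sum_{l=0}^{l_*}\hat\delta_l$.

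**Lemma 3.** *There are constants $C_1,C_2$ for which the following holds. If $\bar\sigma\le t$ on $E$, then for every $x\in E$,*

$$
\operatorname{rms}\{\tilde v(x)-\bar\sigma(x)^2\}\le\tfrac12(\eta t+\eta^2),\qquad \eta=\eta_E(x):=C_2\lambda^{5/2}\kappa_E(x)^{1/2}r .
$$

### 3.4 Locating the regions of low dispersion

Let $E_0$ contain all cells, and put $t_u=L2^{-u}$. At stage $u=0,\dots,\bar u-1$, take $J$ unused batches. For each $x\in E_u$, let $\hat v_u(x)$ be the median of the $J$ batch estimates computed with $E=E_u$. Apply the first rule that fits.

1. If $\eta_{E_u}(x)>t_u/16$, set $\hat\sigma(x)=0$.
2. If $\hat v_u(x)>t_u^2/8$, set $\hat\sigma(x)=\min\{\hat v_u(x)^{1/2},L\}$.
3. Otherwise, place $x$ in $E_{u+1}$.

Set $\hat\sigma=0$ on $E_{\bar u}$. Finally, put $\widehat{\mathrm{cv}}=\hat\sigma/\hat m$, where $\hat m$ is the projection estimator given in Section S2.

## 4. Theoretical results

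All proofs are in the supplementary material.

**Theorem 1** (Lower bound). *For every design with all $n_i\ge2$, $\ \mathcal R\gtrsim\rho^2$. The bound holds even if $m$ is known to be uniform.*

**Theorem 2** (Upper bound). *For every design with all $n_i\ge2$, the estimators of Section 3 satisfy*

$$
\sup_{\Pi\in\mathcal P}\mathbb E\left(\|\hat\sigma-\sigma\|_2^2+\|\widehat{\mathrm{cv}}-\mathrm{cv}\|_2^2\right)\lesssim\rho^2\log^{10}(k+1).
$$

**Remark 1.** The gap between the two bounds does not depend on the sample sizes. We have not optimized the power 10. Section 5.1 shows that some power of $\log k$ is necessary in Theorem 2.

**Theorem 3** (Equal sample sizes). *If $n_1=\dots=n_k=n\ge2$, then*

$$
\mathcal R\asymp\frac1k+(n\sqrt k)^{-2\alpha/(2\alpha+d)} .
$$

The effective sample size in the nonparametric term is thus $n\sqrt k$, although there are $nk$ observations. This limit persists when the Pólya tree model is correctly specified.

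**Proposition 1** (Pólya tree populations). *Let $d=1$. Replace $\mathcal P$ by the family of dyadic Pólya trees with uniform mean and concentration parameters $\tau(A)\in[4^{\alpha l},\infty]$ for $A\in\mathcal A_l$, where $\infty$ denotes a deterministic split. The minimax risk is then at least a constant times $(\sum_in_i^2)^{-\alpha/(2\alpha+1)}$.*

## 5. Methodological consequences

### 5.1 Keeping the small samples

**Proposition 2** (Two sample sizes). *Suppose $k_+$ samples have size $n_+$ and $k_-$ have size $n_-$, where $1\le k_+\le k_-$ and $2\le n_-\le n_+$. Then*

$$
\rho^2\asymp\frac1{k_-}+(k_+n_+^2+k_-n_-^2)^{-\alpha/\gamma}+\frac1{k_+}\left\{n_-\Big(1+\frac{\sqrt{k_-}}{k_+}\Big)\right\}^{-2\alpha/\gamma}.
$$

For $n\ge2$, let $\mathcal D_n$ be a design with $n^3$ large samples of size $n_+\ge n^{2\gamma/\alpha}$ and $n^4$ small samples of size $n$. Theorems 1–3 give the following risks.

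| Samples used | Order of the minimax risk |
|---|---|
| Small only | $n^{-6\alpha/\gamma}$ |
| Large only | $n^{-3}$ |
| All | $n^{-3-2\alpha/\gamma}$, up to logarithms |

The small samples alone are much less informative than the large ones, yet discarding them costs a power of $n$. In Section S3 we also show that $\mathcal R\gtrsim\rho^2(\log n)^{2\alpha/\gamma}$ for this design.

### 5.2 The limits of pair statistics

Index all observations by a single label. A *pair statistic* has the form

$$
\hat v(y)=\sum_{a<b}h_{ab}(y,X_a,X_b),
$$

where the $h_{ab}\in L^1(\Omega^3)$ are deterministic and may depend on the design. This includes kernel and wavelet smoothers of within-sample products with any deterministic weights, minus the square of a linear estimate of $m$.

**Theorem 4** (Pair statistics). *For the design $\mathcal D_n$ there are $\Pi_0,\Pi_1\in\mathcal P$, both with $v\le n^{-3}$, such that every pair statistic satisfies*

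$$
\max_{\Pi\in\{\Pi_0,\Pi_1\}}\mathbb E\|\hat v-v\|_1\gtrsim n^{-3}.
$$

*In contrast, $\mathbb E\|\hat\sigma^2-v\|_1\lesssim n^{-3-\alpha/\gamma}\log^{10}n$ for every $\Pi\in\mathcal P$ with $v\le n^{-3}$.*

At this level of dispersion, no pair statistic has a better worst-case order than the estimate zero. This is so even though $v$ is determined by the joint law of two observations from one sample.

### 5.3 Estimation at a single point

**Theorem 5** (Pointwise error). *Take $N\ge2$ samples of size $n_+\ge N^{\gamma/\alpha}$ and $\lfloor N^{2+d/(4\alpha)}\rfloor$ samples of size 2. Then*

$$
\mathcal R\lesssim N^{-1-d/(4\gamma)}\log^{10}N .
$$

*However, for each interior point $y_0$ there is $c>0$, independent of $N$, such that*

$$
\inf_{\widehat{\mathrm{cv}}}\sup_{\Pi\in\mathcal P}\mathbb E\{\widehat{\mathrm{cv}}(y_0)-\mathrm{cv}(y_0)\}^2\ge c/N .
$$

Theorem 2 therefore has no pointwise analogue. In the proof, $y_0$ is a point of zero dispersion surrounded by variable ones. Lemma 2 limits how much such points can contribute to the integrated error.

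## 6. Discussion

Formula (1) limits how far any prior can improve the estimation of the dispersion function over a Hölder class. It can be computed from the sample sizes and the smoothness. It therefore gives the worst-case cost, up to constants and logarithms, of discarding samples below a size threshold. This interpretation requires large and small samples to come from the same population.

Several questions remain open. We have not found the exact logarithmic factor for general designs. Our estimator uses $\alpha$ and $L$, and it is built to establish the rate, with no attention to constants. Theorem 4 concerns pair statistics themselves and does not cover nonlinear transformations of them, such as their positive parts. Finally, we do not claim that the HAPT attains (1). It would be useful to find a prior that does so while keeping the HAPT's recursive computation.

## References

Belhakem, R. (2026) Pooled functional principal components under noisy and random sampling. arXiv:2612.19308.

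Cai, T. T. and Low, M. G. (2005) Nonquadratic estimators of a quadratic functional. *Ann. Statist.*, 33, 2930–2956.

Cai, T. T. and Yuan, M. (2011) Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.*, 39, 2330–2355.

Chang, X. and Hu, Q. (2026) Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

Christensen, J. and Ma, L. (2017) A Bayesian hierarchical model for related densities using Pólya trees. arXiv:1710.01702.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017) Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 45, 923–958.

Giles, M. B. (2008) Multilevel Monte Carlo path simulation. *Oper. Res.*, 56, 607–617.

Horiguchi, A., Ma, L. and Szabó, B. T. (2023) Sampling depth trade-off in function estimation under a two-level design. arXiv:2310.02968.

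Ingster, Yu. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Nemirovsky, A. S. and Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley.

O'Donnell, R. (2014) *Analysis of Boolean Functions*. Cambridge University Press.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020) Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 48, 3589–3618.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. Springer.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008) Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36, 646–664.

Zhang, X. and Wang, J.-L. (2016) From sparse to dense functional data and beyond. *Ann. Statist.*, 44, 2281–2321.

## Supplementary material

### S1: Proofs of the lower bounds

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and subadditive over products. It is bounded by both the $L^1$ distance and the $\chi^2$ divergence.

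We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose laws indexed by $\omega\in\{0,1\}^I$ satisfy $H^2\le1/2$ whenever their indices differ in one coordinate. Then every estimator of $\omega$ has worst-case expected Hamming error at least $c|I|$, for a universal $c>0$. The case $|I|=1$ is Le Cam's two-point bound.

Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|\le1/4$. For $A\in\mathcal A_l$, let $\varphi_A$ be $\varphi$ translated and contracted onto $A$, with the same height. We scale $\varphi$ down so that $1+a_l\sum_Ac_A\varphi_A\in\mathcal H$ for all $l$ and all $|c_A|\le1$.

**Proof of Theorem 1: Lower bound.** Fix $l$ and $0<\varepsilon\le1$. For $\omega\in\{0,1\}^{\mathcal A_l}$, let $\Pi_\omega$ be the law of

$$
q=1+a_l\sum_A\omega_A\zeta_A\varphi_A ,
$$

where the $\zeta_A$ are independent, equal $\pm1$ with probability $\varepsilon/2$ each, and are otherwise zero. Then $m=1$ and

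$$
\mathrm{cv}=\sigma=\sqrt\varepsilon\,a_l\sum_A\omega_A|\varphi_A| .
$$

Take two indices that differ only at $A$. Consider one sample of size $n$, and condition on all its $\zeta_{A'}$ with $A'\ne A$. Let $P_0$ and $P_1$ be its conditional laws for $\omega_A=0$ and $\omega_A=1$. Their $L^1$ distance is at most $2\varepsilon$.

Under $P_0$ the sampling density equals 1 on $A$. Put $z=a_l^2\int\varphi_A^2\le2^{-\gamma l}$, and let $\zeta,\zeta'$ be independent copies of $\zeta_A$. Then

$$
\chi^2(P_1,P_0)=\mathbb E(1+\zeta\zeta'z)^n-1=\varepsilon^2\sum_{s\ge1}\binom n{2s}z^{2s}\le\varepsilon^2\{\cosh(nz)-1\}.
$$

By convexity and subadditivity, the laws of the full data satisfy

$$
H^2\le\sum_i\min\left[2\varepsilon,\ \varepsilon^2\{\cosh(n_i2^{-\gamma l})-1\}\right]. \tag{4}
$$

Given an estimator, estimate $\omega_A$ by choosing the nearer of the two candidate functions in $L^2(A)$. Each wrong coordinate contributes at least $\varepsilon a_l^2|A|\,\|\varphi\|_2^2/4$ to the loss. Assouad's lemma therefore gives

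$$
\mathcal R\gtrsim\varepsilon a_l^2\quad\text{whenever the right side of (4) is at most }1/2. \tag{5}
$$

Since $\cosh w-1\le w^2$ on $[0,1]$, the right side of (4) is at most $2\varepsilon N_l+\varepsilon^2S_l$. Take $\varepsilon=\{8(1+N_l+\sqrt{S_l})\}^{-1}$ and maximize over $l$. ∎

**Proof of Proposition 1: Pólya tree populations.** Let $l$ be the least level with $4^{-\gamma l}\sum_in_i^2\le1/8$, and put $\tau=4^{\alpha l}$. Give $A\in\mathcal A_l$ concentration $\tau$ if $\omega_A=1$. Give all other nodes concentration $\infty$.

If $\omega_A=1$, the density equals $1\pm\xi$ on the two halves of $A$, where $(1+\xi)/2\sim\mathrm{Beta}(\tau/2,\tau/2)$. Thus $\mathrm{cv}=\omega_A(\tau+1)^{-1/2}$ on $A$. The odd moments of $\xi$ vanish, and

$$
\mathbb E\xi^{2s}=\prod_{j=0}^{s-1}\frac{2j+1}{\tau+2j+1}\le\frac{(2s-1)!!}{\tau^s}.
$$

Condition on the other splits as before. Since $\{(2s-1)!!\}^2\le(2s)!$, sample $i$ has

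$$
\chi^2=\sum_{s\ge1}\binom{n_i}{2s}|A|^{2s}(\mathbb E\xi^{2s})^2\le\sum_{s\ge1}(n_i2^{-\gamma l})^{2s}\le\tfrac87\,n_i^24^{-\gamma l}.
$$

The sum over $i$ is at most $1/7$. Assouad's lemma bounds the risk below by a constant times $4^{-\alpha l}\asymp(\sum_in_i^2)^{-\alpha/\gamma}$. ∎

### S2: Proofs of the upper bounds

**Proof of Lemma 1.** By (1),

$$
1+N_l+\sqrt{S_l}\ge a_l^2/\rho^2=12\cdot2^\gamma Tb_l .
$$

Since $Tb_l\ge1$, at least one of $N_l$ and $\sqrt{S_l}$ is at least $4\cdot2^\gamma Tb_l$. We use $\lfloor w\rfloor\ge w/2$ for $w\ge1$.

In the first case $B_l\ge2^\gamma b_l\ge4^\alpha b_l$, so $l$ is resolved.

In the second case, grouping the sample sizes into the intervals $[2^{\gamma j},2^{\gamma(j+1)})$ gives

$$
16\cdot4^\gamma T^2b_l^2\le S_l\le4^\gamma\sum_{j=0}^{l-1}N_j4^{-\gamma(l-j)}.
$$

There are $l\le G\le T$ terms, so some $j$ has $N_j\ge16\,T\,4^{\gamma(l-j)}b_l^2$. This $j$ is a witness, and $l$ is pooled.

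Since $b_{l_*}<4^\alpha$, if $l_*$ is resolved then it is its own witness. Hence $l_*$ is always pooled.

For the last claim, the levels $l,\dots,l'-1$ are not pooled, so they are resolved. If $l'$ had a witness $j<l'$, then

$$
B_j\ge4^{\gamma(l'-j)}b_{l'}^2=4^{d}\,4^{\gamma(l'-1-j)}b_{l'-1}^2,
$$

and $l'-1$ would be pooled. The witness is therefore $l'$ itself. ∎

**Proof of Lemma 2.** Fix $l\le l_*$, $A\in\mathcal A_l$ and $z\ge1$. Let $F$ be the set of cells in $E\cap A$ that have no level-$l$ kernel bounded by $z2^{ld}$. Write $|F|$ for its volume, and suppose $F$ is nonempty.

Let $e(x)\in\mathbb R^D$ list the averages over $x$ of the monomials of degree less than $\alpha$. Draw cells $x_0,\dots,x_D$ independently and uniformly from $F$. Their $D+1$ vectors are linearly dependent. Dividing a dependence by its coefficient of largest modulus expresses one vector through the others, with coefficients in $[-1,1]$. By exchangeability, the event

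$$
\mathcal E=\Big\{e(x_0)=\sum_{j=1}^Dc_je(x_j)\text{ for some }c\in[-1,1]^D\Big\}
$$

has probability at least $1/(D+1)$. Hence some $x\in F$ has $\mathbb P(\mathcal E\mid x_0=x)\ge1/(D+1)$.

Choose coefficients for each outcome in $\mathcal E$, and set

$$
K=\mathbb E\Big[\sum_{j=1}^Dc_j\frac{\mathbf 1_{x_j}}{|x_j|}\ \Big|\ \mathcal E,\ x_0=x\Big].
$$

This function is supported in $F$, reproduces polynomial averages at $x$, and has $\int|K|\le D$. It is therefore a level-$l$ kernel for $x$. Conditioning on $\mathcal E$ increases probabilities by a factor of at most $D+1$, so $|K|\le D(D+1)/|F|$. Because $x\in F$, this bound must exceed $z2^{ld}$. Thus $|F|\le D(D+1)|A|/z$.

Summing over $A$ and $l$ gives $|\{x\in E:\kappa_E(x)>z\}|\lesssim\lambda/z$. Integrating over $1\le z\le2^{Gd}$ proves the lemma. ∎

**Proof of Lemma 3.** We bound the increments $\delta_l$, then the two statistics, and then their averages.

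*The increments.* On the level-$l$ cube containing $x$, the function $W$ is within a constant times $a_l$ of a Taylor polynomial of degree less than $\alpha$. The kernel properties give $|\theta_l-W(x)|\lesssim a_l$. Hence $|\theta_l-\theta_{l-1}|\lesssim a_l$. This includes $l=0$, because $|\theta_l|\le DL$ for all $l$.

Since $K_l$ is constant on cells and supported in $E$, Minkowski's inequality gives $\operatorname{rms}\theta_l\le Dt$. Therefore

$$
\operatorname{rms}\delta_l\lesssim a_lt,\qquad |\mathbb E\theta_{l_*}^2-\bar\sigma(x)^2|\lesssim a_{l_*}t\lesssim rt. \tag{6}
$$

*The unbiased statistic.* We have $\int K_l^2q\le LD\kappa2^{ld}$. For a pair used at level $j$, condition on its two densities. The empirical versions of $\theta_l$ and $\theta_{l-1}$ are then unbiased, with variances at most a constant times

$$
s_{l,j}^2:=\kappa2^{ld-\gamma j}=\kappa a_l^22^{\gamma(l-j)} .
$$

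The two factors of $U_{l,j}$ are conditionally independent. Their conditional means are $\theta_l\mp\theta_{l-1}$, each with root mean square at most $2Dt$. The formula for the variance of a product gives

$$
\mathbb EU_{l,j}=\mathbb E\delta_l,\qquad \operatorname{rms}(U_{l,j}-\delta_l)\lesssim s_{l,j}t+s_{l,j}^2 . \tag{7}
$$

*The thresholded statistic.* Let $j\ge l$, so that $s_{l,j}^2\le\kappa a_j^2$. Before clipping, the error of the empirical version is conditionally a sum of independent centered terms. Both its variance and the size of each term are $\lesssim\kappa a_j^2$.

Put $z=\kappa\lambda a_j^2$. By Bernstein's inequality and clipping, with conditional probability at least $1-M^{-2}$,

$$
|\bar Y_l-\theta_l|\lesssim\min(\sqrt z+z,\,1)\lesssim\sqrt z .
$$

The same holds for $\bar Y_{l-1}$. Choose $C_1$ so that these bounds are at most $\tau_j$.

We claim that

$$
|y-\theta|\le\tau_j\quad\Longrightarrow\quad|f_j(y)-\theta^2|\le3\tau_j|\theta| .
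$$

If $|y|>2\tau_j$, then $|\theta|>\tau_j$ and $|y^2-\theta^2|\le\tau_j(2|\theta|+\tau_j)\le3\tau_j|\theta|$. Otherwise $f_j(y)=0$ and $|\theta|\le3\tau_j$. This proves the claim.

On the exceptional event all quantities are bounded by constants. Since $M^{-1}\le r^2$, we obtain

$$
\operatorname{rms}(V_{l,j}-\delta_l)\lesssim\sqrt{\kappa\lambda}\,a_jt+r^2 . \tag{8}
$$

*Pooled levels.* Let $j$ be the witness and $g=2^{\gamma(l-j)}\ge1$. Then

$$
B_j\ge g^2b_l^2\ge gb_l,\qquad s_{l,j}^2=\kappa r^2gb_l\ge a_l^2 .
$$

By (6) and (7), $\hat\delta_l$ is unbiased for $\mathbb E\delta_l$, with variance

$$
\lesssim\frac{s_{l,j}^2t^2+s_{l,j}^4}{B_j}\le\kappa r^2t^2+\kappa^2r^4 .
$$

*Other levels.* The statistic $F_j$ has the same law in every pair that reaches level $j$. The expectation of (3) therefore telescopes to $\mathbb EF_{l'}=\mathbb E\delta_l$.

Subtract $\delta_l$ from both terms of each difference. Apply (6) to $F_{l-1}=0$, (7) to $F_{l'}$, and (8) to the others. This gives

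$$
\operatorname{rms}(F_j-F_{j-1})\lesssim\sqrt{\kappa\lambda}\,a_jt+r^2+\kappa a_j^2\,\mathbf 1\{j=l'\}.
$$

By Lemma 1, $B_j\ge a_j^2/r^2\ge1$ for $l\le j\le l'$, and $B_{l'}\ge a_{l'}^4/r^4$. Each average in (3) thus has standard deviation $\lesssim\sqrt{\kappa\lambda}\,rt+\kappa r^2$.

*Conclusion.* We have $\mathbb E\tilde v(x)=\mathbb E\theta_{l_*}^2$, and $\tilde v(x)$ is a sum of $\lesssim\lambda^2$ averages. Minkowski's inequality requires no independence between these averages. Together with the bias bound in (6), it gives

$$
\operatorname{rms}\{\tilde v(x)-\bar\sigma(x)^2\}\lesssim\lambda^2(\sqrt{\kappa\lambda}\,rt+\kappa r^2).
$$

Taking $C_2$ large enough proves the lemma. ∎

**Proof of Theorem 2: Upper bound.** If $r>1$, the zero estimators have risk $\lesssim1\le r^2\lesssim\lambda^2\rho^2$. Assume $r\le1$.

Condition on the batches used before stage $u$. They determine $E_u$ and are independent of the batches used at stage $u$. Suppose $\bar\sigma\le t_u$ on $E_u$, which holds for $u=0$. Fix $x\in E_u$ and write $\eta=\eta_{E_u}(x)$.

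By Lemma 3 and Chebyshev's inequality, each batch estimate is within $\eta t_u+\eta^2$ of $\bar\sigma(x)^2$ with probability at least $3/4$. Hoeffding's inequality then gives

$$
|\hat v_u(x)-\bar\sigma(x)^2|\le\eta t_u+\eta^2 \tag{9}
$$

except with probability $e^{-J/8}$. When (9) holds, the three rules behave as follows.

1. Under rule 1, $|\hat\sigma(x)-\bar\sigma(x)|\le t_u\le16\eta$.
2. Under rule 2, $|\hat\sigma(x)-\bar\sigma(x)|\le2\eta t_u/\hat v_u(x)^{1/2}\le6\eta$.
3. Under rule 3, the right side of (9) is at most $t_u^2/8$. Thus $\bar\sigma(x)^2\le t_u^2/4=t_{u+1}^2$.

The third statement carries the hypothesis to stage $u+1$. By induction and a union bound, (9) holds at all stages and cells, except with probability $\bar u\,2^{Gd}e^{-J/8}\le1/M$. On this event, Lemma 2 gives

$$
\|\hat\sigma-\bar\sigma\|_2^2\lesssim M^{-2}+\sum_{u<\bar u}\int_{E_u}\eta_{E_u}^2\lesssim\lambda\cdot\lambda^5\cdot\lambda^2r^2\lesssim\lambda^{10}\rho^2 .
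$$

The exceptional event contributes at most $L^2/M\lesssim\rho^2$ to the risk. With (2), this proves the bound for $\sigma$.

It remains to estimate $m$. Let $\mathsf P_l$ be the $L^2$ projection onto piecewise polynomials of degree less than $\alpha$ on $\mathcal A_l$, with $\mathsf P_{-1}=0$. Consider a sample of size at least $2^{\gamma j}$, where $j\le l$. Applying the kernel of $\mathsf P_l-\mathsf P_{l-1}$ to its empirical measure gives an unbiased estimate of $(\mathsf P_l-\mathsf P_{l-1})m$. Its expected squared norm is

$$
\lesssim a_l^2+2^{ld-\gamma j}\lesssim a_l^22^{\gamma(l-j)} .
$$

By Lemma 1, each $l\le l_*$ has some $j\le l$ with $N_j\ge2^{\gamma(l-j)}b_l$. Averaging over these samples gives mean squared error $\lesssim r^2$.

Let $\hat m$ be the sum of these averages over $l\le l_*$, truncated below at $1/L$. Since $\|m-\mathsf P_{l_*}m\|_2\lesssim r$, we have $\mathbb E\|\hat m-m\|_2^2\lesssim\lambda^2r^2$. The bound for $\mathrm{cv}$ follows from

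$$
|\hat\sigma/\hat m-\sigma/m|\le L|\hat\sigma-\sigma|+L^3|\hat m-m| . \tag{10}
$$

∎

**Proof of Theorem 3: Equal sample sizes.** For the lower bound, apply Theorem 1. In (1), take $l=0$ and the least $l$ with $2^{\gamma l}>n\sqrt k$.

The upper bound is trivial for $k=1$. For $k\ge2$, use the second of these levels and fix $y\in\Omega$. Put $\theta=\mathsf P_lW(y)$, $w=\operatorname{rms}\theta$ and $s^2=2^{ld}/n$. Then $|\theta|\lesssim1$ and $|w-\sigma(y)|\lesssim a_l$.

In each of $\lfloor k/2\rfloor$ pairs, multiply the empirical versions of $\theta$ from the two halves. Let $\tilde v$ be the average of these products. It is unbiased for $w^2$, and

$$
\operatorname{Var}\tilde v\lesssim\frac{\mathbb E(\theta^2+s^2)^2}k\lesssim\frac{w^2+s^4}k\le\beta^2w^2+\beta^4,\qquad \beta^2:=\frac1k+\frac{s^2}{\sqrt k}.
$$

The quantity $(\sqrt{\tilde v_+}-w)^2$ is bounded by both $|\tilde v-w^2|$ and $(\tilde v-w^2)^2/w^2$. Use the first bound if $w\le\beta$ and the second otherwise. In either case its expectation is $\lesssim\beta^2$.

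The risk for $\sigma$ is thus $\lesssim a_l^2+\beta^2$, which is the stated rate. The level-$l$ projection estimate of $m$ from all observations has risk $\lesssim a_l^2+1/k+s^2/k$. Truncate it below at $1/L$ and apply (10). ∎

### S3: Proofs for the unbalanced examples

**Proof of Proposition 2: Two sample sizes.** Put $z=2^{\gamma l}$ and $p=2\alpha/\gamma<1$, so that $a_l^2=z^{-p}$. Let

$$
z_0=n_-(1+\sqrt{k_-}/k_+),\qquad z_1=(k_+n_+^2+k_-n_-^2)^{1/2}.
$$

We bound the terms of (1) in three ranges.

- If $z\le n_-$, the term is at most $1/k_-$.
- If $n_-<z\le n_+$, its denominator is at least $k_++\sqrt{k_-}\,n_-/z\ge k_+\max(1,z_0/z)$. The term is at most $z_0^{-p}/k_+$.
- If $z>n_+$, the term is $z^{-p}/(1+z_1/z)\le z_1^{-p}$.

Conversely, $l=0$ gives order $1/k_-$. At the first level with $z>z_0$, the denominator is at most $3k_+$. At the first level with $z>z_1$, it is at most 2. These levels attain the three bounds up to constants. ∎

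**A necessary logarithm.** In the design $\mathcal D_n$, take $\varepsilon=1/(16n^3)$ and the least $l$ with $n2^{-\gamma l}\le\log n$. The right side of (4) is at most $2\varepsilon n^3+\varepsilon^2n^5\le1/2$. By (5) and Proposition 2,

$$
\mathcal R\gtrsim n^{-3}\Big(\frac{\log n}n\Big)^{2\alpha/\gamma}\asymp\rho^2(\log n)^{2\alpha/\gamma}.
$$

**Proof of Theorem 4: Pair statistics.** Let $\varepsilon=1/(2n^3)$. Under $\Pi_0$ let $q=1$. Under $\Pi_1$ let $q=1\pm\varphi$ with probability $\varepsilon/2$ each, and $q=1$ otherwise. The variance functions are $0$ and $v_1=\varepsilon\varphi^2$. Denote the two laws of the data by $P_0$ and $P_1$.

Let $P_*$ be the law under which the large samples are uniform and the small samples come from $\Pi_1$. As measures, $P_1\ge(1-\varepsilon)^{n^3}P_*\ge P_*/2$. Fix a point $y$ at which all the kernels are integrable, and suppress it from the notation. Then

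$$
|\mathbb E_*\hat v-v_1|\le2\,\mathbb E_1|\hat v-v_1| . \tag{11}
$$

Let $I$ be the set of pairs $a<b$ that lie in the same small sample, so that $|I|\le n^6$. Under $P_*$ these pairs have density $1+\varepsilon\,\varphi\otimes\varphi$, and all other pairs are uniform. Hence

$$
\mathbb E_*\hat v=\mathbb E_0\hat v+\varepsilon\Gamma,\qquad\Gamma=\sum_{(a,b)\in I}\iint h_{ab}\;\varphi\otimes\varphi . \tag{12}
$$

To bound $\Gamma$, generate $P_0$ as follows. Draw independent fair signs $e_a$, and then draw each $X_a$ independently from $1+e_a\varphi$. Put

$$
Z=\sum_{(a,b)\in I}e_ae_b,\qquad f=\operatorname{sign}Z-\mathbb E\operatorname{sign}Z .
$$

The conditional expectation of $h_{ab}$ given the signs is a linear combination of $1,e_a,e_b$ and $e_ae_b$. The last coefficient is $\iint h_{ab}\,\varphi\otimes\varphi$.

The variable $f$ is centered and does not involve the large samples. It is unchanged when all signs in one sample are reversed. It is therefore orthogonal to $1$, to each $e_a$, and to $e_ae_b$ for $(a,b)\notin I$. For $(a,b)\in I$, symmetry gives $\mathbb E(fe_ae_b)=\mathbb E|Z|/|I|$. Thus

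$$
\mathbb E_0(f\hat v)=\Gamma\,\mathbb E|Z|/|I| .
$$

Bonami's inequality states that $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ for any polynomial $Z$ of degree two in independent fair signs (O'Donnell, 2014, Chapter 9). Here $\mathbb EZ^2=|I|$, so Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{|I|}/9$. Since $|f|\le2$,

$$
\varepsilon|\Gamma|\le18\,\varepsilon\sqrt{|I|}\;\mathbb E_0|\hat v|\le9\,\mathbb E_0|\hat v| .
$$

Combining this with (11) and (12) yields

$$
v_1\le10\,\mathbb E_0|\hat v|+2\,\mathbb E_1|\hat v-v_1| .
$$

Integrating over $y$ proves the lower bound.

For the second claim, use

$$
\|\hat\sigma^2-v\|_1\le\|\hat\sigma-\sigma\|_2^2+2\|\sigma\|_2\|\hat\sigma-\sigma\|_2 .
$$

Apply Theorem 2 with $\rho^2\asymp n^{-3-2\alpha/\gamma}$ and $\|\sigma\|_2\le n^{-3/2}$. ∎

**Proof of Theorem 5: Pointwise error.** Proposition 2 gives $\rho^2\asymp N^{-1-d/(4\gamma)}$, so the first claim follows from Theorem 2.

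For the second claim, constants may depend on $y_0$. Choose $\varphi$ with $\varphi(y_0)\ne0$, and put

$$
h=N^{-1/(4\alpha)},\qquad\varphi_h(y)=\varphi\{y_0+(y-y_0)/h\},\qquad g=h^\alpha(\varphi-\varphi_h).
$$

Then $\int g=0$, $g(y_0)=0$ and $|g|\le1/2$. After scaling $\varphi$ down if necessary, $1\pm g\in\mathcal H$ for all $N$.

For a small constant $c_0>0$, let $\varepsilon=c_0/N$ and $\delta=c_0/\sqrt N$, so that $\delta h^{2\alpha}=\varepsilon$. Define two populations by the following probabilities, split equally between the two signs.

| | $q=1\pm g$ | $q=1\pm\varphi$ | $q=1$ |
|---|---|---|---|
| $\Pi_0$ | $1/2+\delta$ | $0$ | $1/2-\delta$ |
| $\Pi_1$ | $1/2$ | $\varepsilon$ | $1/2-\varepsilon$ |

Both have $m=1$. Their dispersions at $y_0$ are $0$ and $\sqrt\varepsilon\,|\varphi(y_0)|$.

We have $H^2(\Pi_0,\Pi_1)\lesssim\delta^2+\varepsilon\lesssim c_0/N$. By data processing, the $N$ large samples contribute $\lesssim c_0$ to the squared Hellinger distance between the laws of the data.

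For a sample of size 2, both joint densities are at least $1/2$. Their difference is

$$
\delta\,g\otimes g-\varepsilon\,\varphi\otimes\varphi=\varepsilon\,(\varphi_h\otimes\varphi_h-\varphi\otimes\varphi_h-\varphi_h\otimes\varphi),
$$

whose squared $L^2$ norm is $\lesssim\varepsilon^2h^d$. The small samples together contribute

$$
\lesssim N^{2+d/(4\alpha)}\varepsilon^2h^d=c_0^2 .
$$

For small $c_0$ the total is at most $1/2$. Le Cam's two-point bound then gives a risk of at least a constant times $\varepsilon\,\varphi(y_0)^2\asymp1/N$. ∎
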